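# Optimal Thinning to an Asymptotically Independent Sample: Under Weakly Dependent Spatio-Temporal Data

Claude

*Autonomous unpublished manuscript*

Tests of spatial association are usually calibrated for independent observations, but spatio-temporal records are serially dependent. The customary repair is an effective sample size, which corrects the variance of one statistic. This paper shows that one effective sample size is correct for all statistics at once, and that subsets of the data come arbitrarily close to it. We consider a stationary series of length $T$ that is m-dependent, or β-mixing faster than every polynomial, and whose conditional densities satisfy a moment condition. Let $\lambda\ge1$ be the largest factor by which serial dependence inflates the variance of a sample average. For each $\varepsilon>0$ we construct one randomized rule that uses no knowledge of the process and keeps at least $(1-\varepsilon)T/\lambda$ observations with probability tending to one. The total variation distance between its output and an i.i.d. sample from the marginal law tends to zero. The constant is sharp: when $\lambda>1$, no rule reaches a fraction larger than $1/\lambda$ on all nearby processes of the class, even if it may output new points. Every test or confidence set that is valid for i.i.d. data, including those for entropy-based spatial association, is therefore asymptotically valid on the subsample.

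Keywords: effective sample size; thinning; m-dependence; total variation; spatial association

## 1. Introduction

### *1.1 Statement of Problems*

Let $X_t=(X_{1t},\dots,X_{Nt})$, $t=1,\dots,T$, record $N$ spatial individuals over time. Yuan (2018) measures the importance of individual $j$ to individual $i$ by

$$r_{ij}=\frac{I_{ij}}{H_i}=1+\frac{H_j-H_{ij}}{H_i},\tag{1-1}$$

the ratio of mutual information to entropy. The series is assumed stationary and m-dependent over time, with no model over space. Yuan estimates densities from the odd times, averages over the even times, and uses the covariance matrix of an independent sample of size $[T/2]$.

For $m=1$ the even times do form an independent sample. For $m\ge2$ they need not, and lag covariances enter the limit. Keeping one observation in $m+1$ restores independence, but it discards the same share of the record however weak the dependence is. For an autoregression no fixed spacing is enough. This raises a question that precedes the choice of any estimator: *how large an independent sample can be taken out of a dependent record whose law is unknown?*

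Let $P$ be the law of $X_t$. For bounded measurable $g$ with positive variance, put

$$\sigma^2(g)=\sum_{h\in\mathbb Z}\operatorname{Cov}\big(g(X_0),g(X_h)\big),\qquad 
\lambda=\max\Big\{1,\ \sup_g\frac{\sigma^2(g)}{\operatorname{Var}g(X_0)}\Big\}.\tag{1-2}$$

Under the mixing and density assumptions of Section 2, the answer is $T/\lambda$ to first order. This paper proves two things.

(a) A data-driven rule selects almost $T/\lambda$ observations whose joint law, in random order, approaches that of an i.i.d. sample in total variation (Theorem 1).

(b) No rule reaches a larger fraction throughout a neighbourhood of the process (Theorem 2).

An m-dependent series has $\lambda\le m+1$, and the difference can be large. For a Gaussian autoregression with coefficient $1/2$, our rule keeps almost one third of the record. Any valid choice of times that ignores the observed values keeps a vanishing fraction (Section 3.1).

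### *1.2 Previous work review*

Effective sample sizes go back to Bartlett (1935) and Bayley & Hammersley (1946). They entered spatial analysis through work such as Clifford, Richardson & Hémon (1989) and Griffith (2005). Each matches the variance of a chosen statistic. Fang, Cao & Skeel (2017) proposed the worst case over functions, essentially (1-2), as a diagnostic for Markov chain simulation.

The standard route to actual independence is to leave gaps (Berbee, 1979; Yu, 1994). It gives $T/(m+1)$ observations under m-dependence and of order $T/\log T$ under geometric mixing. Neumann (1998) couples a dependent sample to an independent one so that their kernel density estimates are close. Thinning of simulation output (Owen, 2017; Riabiz et al., 2022) aims at accurate integration and does not seek an i.i.d. joint law. Entropy estimators have been extended to dependent data one at a time, for example by Källberg, Leonenko & Seleznjev (2014) and Young & Dunson (2019).

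The closest results concern data whose labels are lost. Bai & Hsing (2005) and Jiao, Wu & Xu (2025) treat independent pairs with unknown matching. Han & Niles-Weed (2024) treat shuffled independent observations with different laws. They show that the divergence from a product law stays bounded, though in general it does not vanish. Jiao, Wu & Xu emphasize that in their problem the remaining signal lies in histogram fluctuations. Lemma 3 proves a statement of this kind for time series. Our rule then removes that signal, so that the distance tends to zero.

Several devices are borrowed. Adding noise to match a covariance comes from the comparison of Gaussian experiments (Hansen & Torgersen, 1974). Judging a data transformation by its total variation distance from an i.i.d. sample follows Axelrod et al. (2020). The entropy calculation for sampling without replacement is in the spirit of Stam (1978). The converse uses the almost-everywhere argument against superefficiency (Le Cam, 1953; Bahadur, 1964). It also uses tilted blocks embedded in a stationary process, a device that appears in the efficiency bounds of arXiv:2612.30007.

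We know of no earlier rule that extracts a positive fraction of asymptotically i.i.d. observations throughout a nonparametric mixing class, and of no earlier determination of the best fraction.

## 2. Thinning

Write $d_{TV}$ for the supremum distance over events. Let $\beta(h)$ be the $d_{TV}$ distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t>h}$ and the product of their laws. Thus m-dependence means $\beta(m)=0$.

**Assumptions**

**AS.1** The series $(X_t)_{t\in\mathbb Z}$ is strictly stationary with values in $\mathbb R^N$, for fixed $N$. For each $b\ge1$, the conditional law of $X_0$ given $\{X_t:0<|t|\le b\}$ has a density $\pi_b$ with respect to $P$. We write

$$\mu_\delta(b)=E\int\pi_b^{2+\delta}\,dP.$$

**AS.2** The series is m-dependent for some $m$, and $\mu_0(b)<\infty$ for every $b$.

**AS.3** For every $a$, $\beta(h)=O(h^{-a})$. For some $\delta>0$, $\mu_\delta(b)$ is bounded by a polynomial in $b$.

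A series is *admissible* if it satisfies AS.1 and **at least one** of AS.2 and AS.3. The marginal $P$, which carries the contemporaneous spatial association and the heterogeneity, is arbitrary. No smoothness is assumed. For finite-valued data the density conditions hold automatically.

Let $p_h$ be the density of $(X_0,X_h)$ with respect to $P\otimes P$, and put $\kappa_h=\|p_h-1\|_{L^2(P\otimes P)}$.

**Lemma 1.** *For an admissible series, $\kappa=\sum_{h\ne0}\kappa_h$ is finite and $\lambda\le1+\kappa$.*

Proofs not given in the text are in the supplementary materials.

### *2.1 Construction of the Subsample*

Fix $\varepsilon\in(0,1/4)$ and a Borel injection $\iota:\mathbb R^N\to\mathbb R$. Order the observations by $\iota(X_t)$, breaking ties by independent uniform labels. Put $w=\lfloor\sqrt T\rfloor$ and $d=\lceil\log T\rceil$.

**Step 1 (cells).** The cut points $X_w,X_{2w},\dots,X_{(d-1)w}$ divide the ordered space into $d$ cells. Let $v(x)\in\{0,1\}^{d-1}$ list the indicators of the first $d-1$ cells.

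**Step 2 (pilot).** From the times $dw<t\le(d+1)w$, compute the sample lag-$h$ covariance matrices $\hat C_h$ of $v(X_t)$ for $|h|\le d$. Here $\hat C_{-h}=\hat C_h^{\mathsf T}$.

**Step 3 (gaps).** The main sample consists of the times after $(d+2)w$. Relabel them $1,\dots,n$, so that $n/T\to1$. The blocks of level $j$ are the successive runs of $4^j$ times. For every $j\ge J$, delete the last $2^j$ times of each block of level $j$. This leaves

$$S_J=\{1\le t\le n:\ (t-1)\bmod4^j<4^j-2^j\ \text{ for all }j\ge J\},\qquad|S_J|\ge(1-2^{1-J})n.\tag{2-1}$$

Put $S_\infty=\{1,\dots,n\}$ and

$$\omega_{J,h}=\frac{|S_J\cap(S_J-h)|}{|S_J|},\qquad
\hat\Gamma_J=\hat C_0+(1-\varepsilon)\sum_{0<|h|\le d}\omega_{J,h}\hat C_h.\tag{2-2}$$

Let $\hat\lambda_J$ be the larger of 1 and the top eigenvalue of $\hat C_0^{-1}\hat\Gamma_J$. Choose the least $J$ with $2^{1-J}\le\varepsilon$ and $\hat\lambda_J\le\hat\lambda_\infty+\varepsilon$. It exists because $S_J=S_\infty$ for large $J$. Set

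$$\nu=(1-\varepsilon)|S_J|,\qquad k=\lfloor(1-\varepsilon)\nu/\hat\lambda_J\rfloor.\tag{2-3}$$

**Step 4 (pool).** Put each $X_t$, $t\in S_J$, into a pool independently with probability $1-\varepsilon$. Let $\hat p$ be the average of $v$ over the pool.

**Step 5 (quotas).** Draw

$$Z\sim N\Big(0,\ \hat C_0-\frac k\nu\hat\Gamma_J\Big).\tag{2-4}$$

By (2-3), this covariance matrix is at least $\varepsilon\hat C_0$. Round $k\hat p+\sqrt kZ$ coordinatewise to integers $M_1,\dots,M_{d-1}$, and put $M_d=k-\sum_{a<d}M_a$. From the pool members in cell $a$, choose $M_a$ uniformly without replacement. Return the chosen observations in random order as $Y_1,\dots,Y_k$.

If $n<1$ or $\hat C_0$ is singular, set $k=0$. If the pool is empty or the quotas cannot be met, return any $k$ observations.

The gaps make distant parts of the record nearly independent. Random pooling hides the dependence among positions inside cells. The quotas give the cell counts the fluctuations of a multinomial vector. The need for a positive covariance in (2-4) is what limits $k$.

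### *2.2 Asymptotic Independence*

The rule uses only ranks, and the proof of Theorem 1 reduces the problem to the case where $P$ is uniform on $[0,1]$. Lemmas 2–4 concern an admissible series with this marginal. For functions on $[0,1]$, $\|\cdot\|$ is the $L^2$ norm.

Fix $J\ge2$. For $t\in S_J$, let $1+a_t$ be the conditional density of $X_t$ given all other observations with times in $S_J$. For a partition of $[0,1]$ into intervals, let $Rf$ denote $f$ minus its cell averages.

**Lemma 2.** *There is a bounded function $\Delta$ on $(0,1]$, not depending on $n$, with $\Delta(x)\to0$ as $x\to0$, such that every partition of mesh at most $x$ satisfies*

$$\max_{t\in S_J}E\|Ra_t\|^2+\frac1nE\Big\|\sum_{t\in S_J}Ra_t\Big\|^2\le\Delta(x)^2.\tag{2-5}$$

The one-cell partition has $Ra_t=a_t$, so (2-5) also holds without $R$, with bound $\Delta(1)^2$.

**Lemma 3.** *Let $\xi=(\xi_1,\dots,\xi_\ell)$ be drawn without replacement from $(X_t)_{t\in S_J}$, where $1\le\ell\le(1-\varepsilon/2)|S_J|$. Given a partition of mesh at most $x$, obtain $\xi'$ by redrawing each $\xi_i$ independently and uniformly in its cell. Then the Kullback–Leibler divergence between their laws satisfies*

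$$KL(\xi\,\|\,\xi')\le8\varepsilon^{-1}\Delta(1)\Delta(x).\tag{2-6}$$

This bound does not grow with $n$. It remains to treat the cell counts.

**Lemma 4.** *Suppose that the individual cut points, the pilot and the main sample are mutually independent. Let $p_1,\dots,p_d$ now denote the cell lengths. There are a constant $J_1$ and an event of probability tending to one, determined by the cut points and the pilot, on which the following hold uniformly.*

*(a) $d^{-3}\le p_a\le d^{-1/2}$ for every $a$.*

*(b) $J\le J_1$ and $k\ge(1-4\varepsilon)T/\lambda$.*

*(c) Given the cut points and the pilot, $M$ is within $o(1)$ in total variation of the multinomial law with parameters $(k;p_1,\dots,p_d)$. The quotas can be met with conditional probability $1-o(1)$.*

**Theorem 1.** *Fix $\varepsilon\in(0,1/4)$. For every admissible series, the rule of Section 2.1 satisfies*

$$\Pr\{k\ge(1-4\varepsilon)T/\lambda\}\to1\tag{2-7}$$

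*and*

$$d_{TV}\big((k,Y_1,\dots,Y_k),\ (k,Y_1^*,\dots,Y_k^*)\big)\to0,\tag{2-8}$$

*where $Y_1^*,Y_2^*,\dots$ are i.i.d. with law $P$ and independent of $k$.*

The rule is not told $P$, $\lambda$, $m$ or the mixing rate.

### *2.3 Optimality*

We now allow much more than selection. A *procedure of yield $c$* is any sequence of randomized maps from $T$ observations to $\lceil cT\rceil$ points of $\mathbb R^N$. It *succeeds* on a series with marginal $P$ if the total variation distance between its output and $P^{\otimes\lceil cT\rceil}$ tends to zero. Truncating our output gives, for each $c<1/\lambda$, a procedure that succeeds.

A procedure designed for one known series can simply simulate from $P$. A converse must therefore concern a family of series. Write $\operatorname{aff}(Q,Q')=\int\sqrt{dQ\,dQ'}$ for the Hellinger affinity.

**Lemma 5.** *Consider stationary series indexed by $\theta$ in an interval, with marginals $P_\theta$ and with $Q_\theta^T$ the law of $T$ observations. Suppose*

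$$\operatorname{aff}(P_\theta,P_{\theta'})\le e^{-A(\theta-\theta')^2/8},\qquad
\operatorname{aff}(Q^T_\theta,Q^T_{\theta'})\ge1-\frac{B_T(\theta-\theta')^2}8,\tag{2-9}$$

*where $B_T/T\to B$. If $cA>B$, every procedure of yield $c$ fails for Lebesgue-almost every $\theta$.*

**Theorem 2.** *Let $X$ be admissible with $\lambda>1$. Let $c>1/\lambda$, $\gamma>0$ and $b\ge1$. There is a family $\{X^\theta:|\theta|\le\theta_0\}$ of admissible series, with $\theta_0>0$, that has the following properties.*

*(a) The laws of $(X_1^\theta,\dots,X_b^\theta)$ and $(X_1,\dots,X_b)$ are within $\gamma$ in total variation, and $\lambda(X^\theta)\le\lambda+\gamma$. If $X$ satisfies AS.2, so does $X^\theta$, possibly with a larger $m$.*

*(b) Every procedure of yield $c$ fails on $X^\theta$ for almost every $\theta$.*

By (a) and Theorem 1, every yield below $1/(\lambda+\gamma)$ is attained on this whole family. When $\lambda=1$, Theorem 1 already keeps almost all observations.

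For positively correlated Gaussian series, an unknown mean is enough to force the bound.

**Corollary 1.** *Let $X$ be a scalar stationary Gaussian series with unit variance, summable autocorrelations $\rho_h\ge0$, and spectral density bounded away from zero. If $c>1/\sum_h\rho_h$, every procedure of yield $c$ fails on $(X_t+\theta)$ for almost every $\theta$.*

### *2.4 Significance Tests of $r_{ij}$*

Theorem 1 controls all events at once, so nothing further about the time dependence has to be checked for a particular statistic.

**Corollary 2.** *Let the series be admissible.*

*(a) A test with asymptotic level $\alpha$ under i.i.d. sampling from $P$ has asymptotic level $\alpha$ on $Y_1,\dots,Y_k$. The same holds for coverage of confidence sets and for familywise error rates.*

*(b) Suppose that $X_{it}$, $X_{jt}$ and $(X_{it},X_{jt})$ have densities $f_i,f_j,f_{ij}$, that $H_i\ne0$, and that $(\log f_i,\log f_j,\log f_{ij})$ has a finite covariance matrix $\Sigma$ under $P$. Suppose that, on i.i.d. samples of size $k$, each of the three entropy estimators equals the sample mean of the corresponding $-\log f$ up to $o_p(k^{-1/2})$. Then, on the subsample,*

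$$\sqrt k\,(\hat r_{ij}-r_{ij})\xrightarrow{d}N\big(0,\ \nabla r\,\Sigma\,\nabla r^{\mathsf T}\big),\tag{2-10}$$

*where $\nabla r$ is the gradient of (1-1) at $(H_i,H_j,H_{ij})$.*

*Proof.* By (2-8), replace the subsample by an i.i.d. sample whose size is independent of it and tends to infinity in probability. This gives (a). The central limit theorem and the delta method give (b). ∎

Berrett, Samworth & Yuan (2019, Theorem 1) prove the required expansion for weighted nearest-neighbour estimators under their smoothness and moment conditions. Formula (2-10) is the covariance formula of Yuan (2018), with no lag terms and with $k$ in place of $[T/2]$. Part (a) also covers permutation tests of independence and simultaneous tests over all $N(N-1)$ ordered pairs.

## 3. Examples

### *3.1 Gaussian Series and Markov Chains*

Let $X$ be a scalar stationary Gaussian series with mean zero, unit variance and autocorrelations $\rho_h$. A Gaussian integral shows that $\mu_\delta(b)$ is finite exactly when the multiple correlation of $X_0$ with its $2b$ neighbours is below $1/(1+\delta)$. Hence every m-dependent Gaussian series satisfies AS.2. A Gaussian ARMA series with positive spectral density satisfies AS.3, because these correlations stay away from 1 and the series is geometrically β-mixing (Mokkadem, 1988).

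The Hermite polynomial of degree $i$ has autocorrelations $\rho_h^i$, and different degrees are uncorrelated at all lags. In these examples, therefore,

$$\lambda=\max\Big\{\sum_h\rho_h,\ \sum_h\rho_h^2\Big\}.\tag{3-1}$$

So $T/\lambda$ is the smaller of the classical effective sample sizes for the mean and for the variance.

**Proposition 1.** *For a Gaussian series as above, suppose all $\rho_h\ge0$ and $\rho_1,\dots,\rho_b>0$. If $c>1/(b+1)$, no procedure of yield $c$ that selects distinct times independently of the data succeeds.*

*Proof.* Among $k=\lceil cT\rceil$ selected times, at most $T/(b+1)$ successive spacings exceed $b$. For large $T$, at least $c'k$ spacings are therefore at most $b$, where $c'>0$ is fixed. Given the times, $k^{-1/2}\sum Y_i$ is centred normal with variance at least $1+2c'\min_{1\le h\le b}\rho_h$. Its probability of lying in $[-1,1]$ stays below the standard normal value by a fixed amount. ∎

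The table compares the two kinds of rule. By Corollary 1, its last column cannot be improved when the mean is unknown.

| Series | Times chosen without the data | Theorem 1, as $\varepsilon\to0$ |
|---|---|---|
| 5-dependent, $\rho_1=\dots=\rho_5=0.05$ | $T/6$ | $2T/3$ |
| AR(1) with coefficient $\rho\in(0,1)$ | $o(T)$ | $T(1-\rho)/(1+\rho)$ |

A stationary Markov chain satisfies AS.3 if its transition density with respect to $P$ is bounded above and away from zero. So does a stationary finite chain that is irreducible and aperiodic. If such a chain is reversible, then $\lambda=(1+\rho)/(1-\rho)$, where $\rho$ is the larger of 0 and the second largest eigenvalue.

### *3.2 The Role of the Density Condition*

Some condition beyond pairs of observations is needed. Let $U_t$ be i.i.d. uniform on $[0,1)$, and put

$$X_t=\big(U_t,\ (U_{t-1}+U_{t-2})\bmod1\big).$$

This series is 2-dependent and pairwise independent, so $\lambda=1$. Any set of more than $2T/3+2$ times contains three consecutive times. The three observations satisfy an exact linear relation modulo 1, which has probability zero in an i.i.d. sample. The conclusion of Theorem 1 is therefore false for every selection rule. The series violates AS.1.

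## 4. Conclusion

For an admissible series of unknown law, $T/\lambda$ is the first-order size of the largest asymptotically i.i.d. subsample that can be extracted. One rank-based rule comes within any prescribed factor of it. Methods of spatial association designed for independent data can be applied to its output unchanged.

The result has limitations. It is asymptotic, with $N$ fixed and no rate of convergence, and we have not studied the rule in small samples. The density condition excludes exact repeats of continuous observations, as produced by Metropolis rejections. For a single smooth functional, the full record with a long-run variance correction is at least as precise. Finally, Theorem 2 allows the range of dependence to grow. When $m$ is known, we have not determined the best fraction outside the Gaussian case of Corollary 1.

## Supplementary Materials

Constants $C$ may depend on the series and on $\varepsilon$, but not on $T$. Under AS.3 we use Hölder's inequality in the form

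$$\|f\|_q\le\|f\|_1^{\vartheta}\,\|f\|_{2+\delta}^{1-\vartheta},\qquad 1<q<2+\delta,\tag{S-1}$$

where $\vartheta\in(0,1)$ depends only on $q$ and $\delta$.

**Proof of Lemma 1**

The conditional density of $X_0$ given $X_h$ is a conditional expectation of $\pi_{|h|}$. Jensen's inequality gives $\|p_h\|_{2+\delta}^{2+\delta}\le\mu_\delta(|h|)$ for $\delta\ge0$. Under AS.2, $\kappa_h$ is therefore finite, and it vanishes for $|h|>m$. Under AS.3, we have $\|p_h-1\|_1\le2\beta(|h|-1)$, so (S-1) makes $\kappa_h$ summable. Finally, the Cauchy–Schwarz inequality gives

$$|\operatorname{Cov}(g(X_0),g(X_h))|\le\kappa_h\operatorname{Var}g(X_0).$$

Summing over $h$ proves $\lambda\le1+\kappa$. ∎

**Proof of Lemma 2**

Put $q=2$ under AS.2 and $q=2+\delta/2$ under AS.3. Write $\|\cdot\|_q$ for the norm on the product of the probability space and $[0,1]$.

For $j\ge J$, let $1+a_{t,j}$ be the conditional density of $X_t$ given the other observations of $S_J$ in its block of level $j$. Put $D_{t,J}=a_{t,J}$, and $D_{t,j}=a_{t,j}-a_{t,j-1}$ for $j>J$. Then $a_t=\sum_{j\ge J}D_{t,j}$, with finitely many nonzero terms. Each $D_{t,j}$ has expectation zero and depends only on observations within distance $4^j$ of $t$.

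*Size of the increments.* Fix $j>J$. Let $I$ be the part of $S_J$ in the level-$(j-1)$ block of $t$. Let $O$ be the rest of $S_J$ in its level-$j$ block. At least $2^{j-1}$ deleted times separate $I$ from the part of $O$ on either side. Decoupling these three parts costs $2\beta(2^{j-1})$ in total variation, and recoupling the two outer parts costs at most $\beta(2^{j-1})$. So the law of $(X_I,X_O)$ is within $3\beta(2^{j-1})$ of the product of its two marginals.

Consider the Markov kernel that redraws $X_t$ from its conditional law given $X_{I\setminus\{t\}}$. It preserves that product law. It therefore moves the true law by at most $6\beta(2^{j-1})$ in total variation. This displacement equals $\frac12\|D_{t,j}\|_1$, and hence

$$\|D_{t,j}\|_1\le12\beta(2^{j-1}).\tag{S-2}$$

Jensen's inequality also gives $\|D_{t,j}\|_{2+\delta}\le2\mu_\delta(4^j)^{1/(2+\delta)}$ for all $j\ge J$, with $\delta=0$ under AS.2. Under AS.2, (S-2) shows that the increments vanish once $j>J$ and $2^{j-1}\ge m$. Under AS.3, apply (S-1). In both cases,

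$$\sum_{j\ge J}2^j\sup_{n,t}\|D_{t,j}\|_q<\infty.\tag{S-3}$$

*Fine partitions.* Let $e_j(x)$ be the supremum of $\|RD_{t,j}\|_q$ over $n$, $t$ and partitions of mesh at most $x$. On $L^q$, the operator $R$ has norm at most 2 and tends strongly to zero with the mesh. For fixed $j$, stationarity leaves only finitely many possible laws for $D_{t,j}$. Thus $e_j(x)\to0$. By (S-3) and dominated convergence, $\sum_j2^je_j(x)$ is bounded and tends to zero as $x\to0$.

*Sums over time.* The quantity $|E\langle RD_{t,j},RD_{u,j}\rangle|$ is always at most $e_j(x)^2$. Under AS.2 it vanishes when $|t-u|>2\cdot4^j+m$.

Under AS.3 we use the covariance inequality of Davydov (1968). It states that $|\operatorname{Cov}(U,V)|\le C\alpha^{1-2/q}\|U\|_q\|V\|_q$, where the strong mixing coefficient $\alpha$ between $U$ and $V$ is at most their β coefficient. Apply it at each point of $[0,1]$ and integrate. For $|t-u|\ge2\cdot4^j$, this gives the bound

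$$C\beta(|t-u|-2\cdot4^j)^{1-2/q}e_j(x)^2.$$

Under either assumption, $E\|\sum_tRD_{t,j}\|^2\le Cn4^je_j(x)^2$. Minkowski's inequality now proves (2-5) with $\Delta(x)=C\sum_j2^je_j(x)$. ∎

**Proof of Lemma 3**

Put $s=|S_J|\ge n/2$. Let $\tau_1,\dots,\tau_s$ be a uniform ordering of $S_J$, independent of the data, and put $\xi_i=X_{\tau_i}$. Let $f=1+F$ be the conditional density of $\xi_\ell$ given $\xi_1,\dots,\xi_{\ell-1}$.

For each $i\ge\ell$, the conditional density of $\xi_i$ given these variables is $1+E[a_{\tau_i}\mid\xi_1,\dots,\xi_{\ell-1}]$. By exchangeability it equals $f$. Hence

$$F=E\Big[\frac1{s-\ell+1}\sum_{i\ge\ell}a_{\tau_i}\ \Big|\ \xi_1,\dots,\xi_{\ell-1}\Big].$$

Given the data, the average inside is over a simple random sample of at least $\varepsilon s/2$ of the $a_t$. Jensen's inequality, the variance formula for such a sample, and Lemma 2 give

$$E\|RF\|^2\le\frac2{\varepsilon s}\max_tE\|Ra_t\|^2+\frac1{s^2}E\Big\|\sum_tRa_t\Big\|^2\le\frac{2\Delta(x)^2}{\varepsilon s}.\tag{S-4}$$

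In the same way, $E\|F\|^2\le2\Delta(1)^2/(\varepsilon s)$.

The cell labels of $\xi$ and $\xi'$ have the same law. Condition on them and apply the chain rule for divergence. Its $i$th term compares the conditional law of $\xi_i$, given all labels and the earlier points, with the uniform law on its cell. By convexity, this term can only increase if we also condition on the later points. Exchangeability then gives

$$KL(\xi\,\|\,\xi')\le\ell\,E\int f\log(f/\bar f),\tag{S-5}$$

where $\bar f$ is the cell average of $f$.

Consider one cell, and let $u^2$ be the variance of $f$ on it, with $u\ge0$. By Jensen's inequality, the cell average of $f\log(f/\bar f)$ is at most

$$\bar f\log(1+u^2/\bar f^2)\le\min\{u^2/\bar f,\ u\}.$$

Here we used $\log(1+y^2)\le\min\{y^2,y\}$ for $y\ge0$. Cells with $\bar f=0$ contribute nothing. The bound is at most $2u^2$ when $\bar f\ge1/2$, and at most $2u|\bar f-1|$ otherwise. Summing over cells and applying the Cauchy–Schwarz inequality,

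$$\int f\log(f/\bar f)\le2\|RF\|^2+2\|RF\|\,\|F\|\le4\|RF\|\,\|F\|.$$

Combining this with (S-4), (S-5) and $\ell\le s$ proves (2-6). ∎

**Proof of Lemma 4**

*Part (a).* The cell lengths are the spacings of $d-1$ independent uniform points. Each satisfies $\Pr(p_a>y)=(1-y)^{d-1}$. A union bound proves (a).

*Part (b).* Fix cut points satisfying (a). Put $p=(p_1,\dots,p_{d-1})$ and $C_h=\operatorname{Cov}(v(X_0),v(X_h))$. For $u\in\mathbb R^{d-1}$,

$$u^{\mathsf T}C_0u\ge p_d\sum_{a<d}p_au_a^2\ge d^{-6}|u|^2.$$

Thus $\phi(x)=C_0^{-1/2}(v(x)-p)$ has centred orthonormal coordinates and $|\phi|\le2d^3$. For a matrix $A$, write $A^\circ=C_0^{-1/2}AC_0^{-1/2}$. Bessel's inequality gives $\|C_h^\circ\|_F\le\kappa_h$ for $h\ne0$, where $\|\cdot\|_F$ is the Frobenius norm. Define

$$\Gamma_J=C_0+(1-\varepsilon)\sum_{h\ne0}\omega_{J,h}C_h.$$

The entries of $\hat C_h$ are formed from averages of bounded functions of at most $d+1$ successive observations. Since $\beta$ is summable, each entry has $L^2$ error $O(\sqrt{d/w})$. Also $\sum_{|h|>d}\kappa_h\to0$. So there is a deterministic sequence $\epsilon_T\to0$ such that, with probability tending to one,

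$$\|(\hat C_0-C_0)^\circ\|_F+\sup_{2\le J\le\infty}\|(\hat\Gamma_J-\Gamma_J)^\circ\|_F\le\epsilon_T.\tag{S-6}$$

The event in the lemma is the intersection of (a) and (S-6).

Let $\lambda_*$ be the larger of 1 and the top eigenvalue of $I+(1-\varepsilon)\sum_{h\ne0}C_h^\circ$. By (1-2), $\lambda_*\le\lambda$. By (2-1),

$$1-\omega_{J,h}\le\min\{1,\ 2|h|/n+2^{2-J}\}.$$

With Lemma 1 and (S-6), this gives $|\hat\lambda_J-\lambda_*|\le2^{2-J}\kappa+o(1)$, uniformly for $2\le J\le\infty$. The chosen $J$ is therefore bounded by a constant $J_1$, and $\hat\lambda_J\le\lambda+\varepsilon+o(1)$. Hence

$$\frac kT\ge\frac{(1-\varepsilon)^3}{\lambda+\varepsilon}-o(1).$$

This proves (b), because $(1-\varepsilon)^3/(1+\varepsilon)>1-4\varepsilon$.

*Part (c).* Condition also on the pilot. Let $\zeta_t$ indicate membership of the pool, and let $\ell$ be its size. Put

$$W=\nu^{-1/2}\sum_{t\in S_J}\zeta_t\phi(X_t),\qquad G=\Gamma_J^\circ,\qquad\varrho=k/\nu.$$

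Then $W$ has mean zero and covariance $G$, and $E|W|^2\le Cd$. Before rounding, the standardized quota vector is

$$V=k^{-1/2}C_0^{-1/2}(k\hat p+\sqrt kZ-kp)=\frac\nu\ell\sqrt\varrho\,W+C_0^{-1/2}Z.$$

We show that $V$ is close to $N(0,I)$ in total variation.

Put $B=I-\varrho G$. By (S-6), the covariance of $C_0^{-1/2}Z$ is within $\epsilon_T$ of $B$ in Frobenius norm. Both matrices are at least $(\varepsilon/2)I$ for large $T$. For covariances with this lower bound, the Gaussian divergence formula and Pinsker's inequality give the dimension-free estimate

$$d_{TV}\big(N(y,B),N(y',B')\big)\le C\big(|y-y'|+\|B-B'\|_F\big).\tag{S-7}$$

Moreover, $|\nu/\ell-1|\,|W|=O_p(\sqrt{d/T})$. At a cost of $o(1)$, we may therefore replace $V$ by $\sqrt\varrho\,W+Z'$, with $Z'\sim N(0,B)$ independent of $W$.

Choose $j$ with $T^{1/8}\le4^j<4T^{1/8}$. For large $T$ we have $j\ge J$. Write $W=\sum_iW_i$, summing over the blocks of level $j$. There are $O(T^{7/8})$ terms, each bounded by $Cd^3T^{-3/8}$. Gaps of length at least $2^j$ separate them. Replacing them by independent copies costs at most $T\beta(2^j)=o(1)$ in total variation. The covariance $G^*$ of the new sum satisfies

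$$\|G^*-G\|_F\le T^{O(1)}\beta(2^j)=o(1).$$

For any Borel set $A$, the function $y\mapsto\Pr(y+Z'\in A)$ has third derivatives in unit directions bounded by a constant depending only on $\varepsilon$. Replace the independent $W_i$, one at a time, by centred Gaussian vectors with the same covariances. Taylor's formula bounds the total change in its expectation by

$$CT^{7/8}\big(d^3T^{-3/8}\big)^3=o(1),$$

uniformly in $A$. Thus $V$ is within $o(1)$ of $N(0,\varrho G^*+B)$. By (S-7), it is within $o(1)$ of $N(0,I)$. It follows that $(M_1,\dots,M_{d-1})$ is within $o(1)$ of a rounded $N(kp,kC_0)$ vector.

Now consider integer vectors $y$ with $\sum_{a\le d}y_a=k$ and $\max_a|y_a-kp_a|\le k^{3/5}$. Together they have multinomial probability $1-o(1)$. By Stirling's formula, the probability of each is

$$(1+o(1))\,(2\pi k)^{-(d-1)/2}\Big(\prod_{a\le d}p_a\Big)^{-1/2}\exp\Big\{-\sum_{a\le d}\frac{(y_a-kp_a)^2}{2kp_a}\Big\},$$

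where the relative error is at most $d^{O(1)}k^{-1/5}$. Apart from the first factor, this is the $N(kp,kC_0)$ density at $(y_1,\dots,y_{d-1})$. That density varies by a factor $1+o(1)$ over the surrounding unit cube. This proves the multinomial approximation.

Finally, uniformly in $a$, we have $M_a=(1+o_p(1))kp_a$, while the pool contains $(1+o_p(1))\nu p_a$ points of cell $a$. Since $k\le(1-\varepsilon)\nu$, the quotas can be met with probability $1-o(1)$. ∎

**Proof of Theorem 1**

*Reduction to a uniform marginal.* Let $\Phi$ be the distribution function of $\iota(X_t)$, and let $V_t$ be the tie-breaking labels. Put

$$U_t=(1-V_t)\,\Phi(\iota(X_t)-)+V_t\,\Phi(\iota(X_t)).$$

Then $U_t$ is uniform, and $X_t=x(U_t)$ almost surely for a measurable map $x$. Given its $2b$ neighbours, $U_0$ has conditional density $\pi_b(x(\cdot))$. In particular the $U_t$ have no ties almost surely, and their order is the order used by the rule.

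The series $U$ has the same $\beta$ and $\mu_\delta$ as $X$. Its nonzero-lag covariances for a function $g$ equal those of $E[g(U_t)\mid X_t]$, so its $\lambda$ is also the same. It suffices to prove the theorem for $U$ and apply $x$ to the output.

*Decoupling.* Making the cut points, the pilot and the main sample mutually independent costs at most $d\,\beta(w-1)=o(1)$ in total variation. Do so, and condition on cut points and a pilot in the event of Lemma 4. Part (b) of that lemma gives (2-7).

*The output.* With probability $1-o(1)$, the pool size lies between 1 and $(1-\varepsilon/2)|S_J|$. Given its size, the pool in random order is a sample without replacement. The mesh is at most $d^{-1/2}$, and $J$ takes finitely many values. Lemma 3 and Pinsker's inequality therefore allow us to redraw every pool member uniformly in its cell, at a cost of $o(1)$.

Step 5 selects by cell labels alone. After the redrawing, given quotas that can be met, the output consists of $M_a$ independent uniform points from each cell $a$, in random order. If $M$ were exactly multinomial, this would be an i.i.d. uniform sample of size $k$. Lemma 4(c) bounds the remaining error by $o(1)$. The size $k$ is fixed by the conditioning, so averaging proves (2-8). ∎

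**Proof of Lemma 5**

Let $e_T(\theta)$ be the total variation error of the procedure. It is continuous in $\theta$, by the second bound in (2-9). Suppose that $e_T\to0$ on a bounded set $E$ of positive measure.

Fix $z>0$. By continuity of translation in $L^1$, the measure of $E_T=E\cap(E-z/\sqrt T)$ tends to that of $E$. Also,

$$\int_{E_T}\big[e_T(\theta)+e_T(\theta+z/\sqrt T)\big]\,d\theta\le2\int_Ee_T(\theta)\,d\theta\to0.$$

So there are points $\theta_T$ and $\theta_T'=\theta_T+z/\sqrt T$ at which both errors tend to zero.

A randomized map cannot decrease affinity. Moving one argument by $e$ in total variation changes affinity by at most $\sqrt{2e}$. Therefore

$$\operatorname{aff}(P_{\theta_T},P_{\theta_T'})^{\lceil cT\rceil}\ge\operatorname{aff}(Q^T_{\theta_T},Q^T_{\theta_T'})-o(1).$$

By (2-9), $e^{-cAz^2/8}\ge1-Bz^2/8$. Letting $z\to0$ gives $cA\le B$, a contradiction. ∎

**Proof of Theorem 2**

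*The family.* Choose a bounded $g$ with $\int g\,dP=0$, $\int g^2dP=1$ and $c\,\sigma^2(g)>1$. For bounded $f$, put $v_l(f)=\operatorname{Var}\sum_{t=1}^lf(X_t)$. Lemma 1 shows that $v_l(f)/l\to\sigma^2(f)$, boundedly and uniformly over $f$ of variance at most one.

For small $\eta\in(0,1/2)$, put $L=\lceil\eta^{-2}\rceil$ and $\theta_0=\eta/(L\|g\|_\infty)$. Cut each edge $(t,t+1)$ of $\mathbb Z$ independently with probability $\eta$, and fill the resulting pieces independently. A piece of length $l>L$ receives the law of $(X_1,\dots,X_l)$. A piece of length $l\le L$ receives that law multiplied by the density

$$1+\theta\sum_{t=1}^lg(x_t)\in[1-\eta,\ 1+\eta].\tag{S-8}$$

This defines a stationary series $X^\theta$. The law of its first $b$ terms is within $(b+1)\eta$ of the original law.

A piece of length $l$ starts at a given time with probability $w_l=\eta^2(1-\eta)^{l-1}$. The numbers $lw_l$ form a probability distribution. As $\eta\to0$, its mass leaves every bounded set, while its mass above $L$ tends to zero. Hence

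$$\mathcal I:=\sum_{l\le L}w_lv_l(g)\to\sigma^2(g).\tag{S-9}$$

By (S-8), the marginal has the form $dP_\theta=(1+\theta u)\,dP$, where $\int u\,dP=0$, $|\theta u|\le\eta$ and $\int ug\,dP=\mathcal I$. In particular, $\int u^2dP\ge\mathcal I^2$.

*Mixing.* Let $h\ge2L$. Given the cuts, the law of $(X_t^\theta)_{t\le0}$ depends only on edges $(t,t+1)$ with $t<L$. The law of $(X_t^\theta)_{t>h}$ depends only on edges with $t>h-L$. Conditional on a cut among the edges in between, the past and future are thus independent and keep their marginal laws. This gives $\beta_\theta(h)\le(1-\eta)^{h-2L}$.

If $X$ is m-dependent and also $h\ge m$, no intervening cut is needed. Indeed, a piece that meets both the past and the future is long, and so it is untilted. Then $\beta_\theta(h)=0$.

*Conditional densities.* Take a window of radius $b'\ge L$, and condition on the cuts as well. Only the piece containing time 0 matters. If it is long, the conditional density is that of the original series given part of the window. If it is short, it lies inside the window. Then (S-8) increases that density by a factor of at most 3, and the law of the conditioning variables by a factor of at most 2. Since $dP/dP_\theta\le2$, Jensen's inequality gives $\mu_\delta^\theta(b')\le C\mu_\delta(b')$. Thus $X^\theta$ is admissible and inherits AS.2 when $X$ satisfies it.

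*The value of $\lambda$.* Let $f$ be bounded with $\int f\,dP_\theta=0$. Its sums over successive pieces are i.i.d. and centred. Wald's second-moment identity expresses its long-run variance as $\eta$ times the second moment of one such sum. By (S-8),

$$\sigma_\theta^2(f)\le(1+\eta)\sum_lw_l\Big[v_l(f)+l^2\Big(\int f\,dP\Big)^2\Big].$$

Here $(\int f\,dP)^2\le\eta^2\int f^2dP$ and $\sum_lw_ll^2\le2/\eta$. The uniform convergence of $v_l(f)/l$ gives $\sum_lw_lv_l(f)\le(\lambda+o(1))\int f^2dP$ as $\eta\to0$. Also $\int f^2dP\le(1-\eta)^{-1}\int f^2dP_\theta$. Therefore $\lambda(X^\theta)\le\lambda+o(1)$, uniformly in $\theta$. This proves (a) for small $\eta$.

*Affinities.* For densities $1+\theta s$ and $1+\theta's$ with values in $[1-\eta,1+\eta]$, the identity $1-\operatorname{aff}=\frac12\int(\sqrt{1+\theta s}-\sqrt{1+\theta's})^2$ gives

$$\frac{(\theta-\theta')^2\int s^2}{8(1+\eta)}\le1-\operatorname{aff}\le\frac{(\theta-\theta')^2\int s^2}{8(1-\eta)}.\tag{S-10}$$

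With $s=u$, this proves the first bound in (2-9) for $A=\mathcal I^2/(1+\eta)$.

For the second bound, reveal the cuts and all pieces that meet $\{1,\dots,T\}$. This can only decrease affinity. Given the cuts, affinity is a product over pieces, so its deficit from 1 is at most the sum of their deficits. A tilted piece that meets the record has at most $T+L$ possible starting times. By (S-10), we may take

$$B_T=\frac{(T+L)\,\mathcal I}{1-\eta}.$$

By (S-9), $c\,\mathcal I>(1+\eta)/(1-\eta)$ for small $\eta$. This is the condition $cA>B$, and Lemma 5 proves (b). ∎

**Proof of Corollary 1**

Let $\Omega_T$ be the covariance matrix of $T$ observations, and put $s=\sum_h\rho_h$. The Gaussian affinity formula gives (2-9) with $A=1$ and $B_T=\mathbf 1^{\mathsf T}\Omega_T^{-1}\mathbf 1$. Summability gives $\Omega_T\mathbf 1=s\mathbf 1-e$ with $|e|^2=o(T)$. The lower bound on the spectral density keeps $\|\Omega_T^{-1}\|$ bounded. Hence

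$$sB_T=T+\mathbf 1^{\mathsf T}\Omega_T^{-1}e=T+o(T).$$

Lemma 5 applies with $B=1/s$. ∎
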